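# How Much Warm-up Do We Need? Optimal Predetermined Schedules under Loss-Dependent Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In practice, a warm-up schedule is fixed before training starts. Its explanation through $(H_0,H_1)$-smoothness concerns instead a step-size computed from the current loss. We determine what predetermined schedules can achieve on convex losses whose curvature is bounded by a function of the suboptimality. Our main result is an inequality that the cumulative learning rates of every successful predetermined gradient method must satisfy, whatever its momentum or averaging. It holds for initial-to-final curvature ratios up to an exponentially large threshold. It gives the minimax complexity up to a universal constant, and Nesterov's method with warm-up attains it. For gradient descent with a rise-then-fall schedule, we prove matching necessary and sufficient limits on the speed of the rise. Geometric warm-up is optimal when curvature is affine in the loss, and linear warm-up is optimal when it grows like the square root of the loss. With gradient noise, our method follows a warm-up–stable–decay schedule and needs neither clipping nor interpolation.

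## 1 Introduction

Most training runs raise the learning rate (LR) from a small value, hold it, and then lower it. Convex theory describes the last stage well (Defazio et al., 2023; Schaipp et al., 2025). For the first stage, Alimisis, Islamov and Lucchi (2025) and Liu et al. (2025) proposed the $(H_0,H_1)$-smoothness condition
$$\|\nabla^2f(w)\|\le H_0+H_1(f(w)-f^*).$$
They showed that gradient descent (GD) with a step-size inversely proportional to this bound is faster than GD with a constant step-size.

That step-size is a feedback rule: it reads the loss at every iteration and needs $f^*$. Practical warm-up does neither. The accompanying lower bounds cover only plain GD with constant or non-increasing steps, so they leave open whether momentum or averaging could replace warm-up. They also do not identify its best shape or length. We therefore ask:

*Must a method that is fixed in advance warm up, and if so, how and for how long?*

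We answer this for convex losses.

1. We prove that every successful predetermined gradient method must spend a definite number of iterations across the scales of its cumulative LR (Theorem 1). The coefficients may be arbitrary real numbers, and the resulting complexity bound is tight.
2. For GD we find the largest admissible speed of warm-up (Theorems 2 and 4). This gives the exact order of complexity with no warm-up, with linear warm-up, and with the best warm-up.
3. We exhibit one two-dimensional Poisson regression problem on which every non-increasing step-size sequence is exponentially slower than warm-up (Theorem 3).
4. We attain the bound of Theorem 1 with a predetermined method that also tolerates gradient noise (Theorem 5).

The table specializes the results to $(H_0,H_1)$-smoothness. Here $R$ bounds the initial distance, $\Delta$ bounds the initial suboptimality, and $\varepsilon$ is the target accuracy. Each entry is both an upper and a lower bound, up to universal constants, in the parameter ranges of Section 4.1.

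| Predetermined methods allowed | Number of iterations |
|---|---|
| GD, no warm-up | $H_0R^2/\varepsilon+H_1R^2\cdot\Delta/\varepsilon$ |
| GD, linear warm-up | $H_0R^2/\varepsilon+H_1R^2\sqrt{\Delta/\varepsilon}$ |
| GD, any warm-up followed by any decay | $H_0R^2/\varepsilon+H_1R^2\log(\Delta/\varepsilon)$ |
| All, with any momentum or averaging | $\sqrt{H_0R^2/\varepsilon}+\sqrt{H_1R^2}\,\log(\Delta/\varepsilon)$ |

## 2 Related Works

**Warm-up.** Linear warm-up was popularized by Goyal et al. (2017). Gilmer et al. (2022) and Kalra and Barkeshli (2024) tied it empirically to falling curvature. For convex losses, the feedback rule of Alimisis et al. (2025) needs $O(H_0R^2/\varepsilon+H_1R^2)$ iterations. Their lower bound is for constant steps, and that of Liu et al. (2025) is for non-increasing steps on non-convex functions. Riabinin et al. (2026) derive feedback rules for norm-constrained optimizers. Topollai and Choromanska (2026) study the length of linear warm-up in a quadratic model.

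**Generalized smoothness.** This line of work began with the gradient-dependent condition of Zhang et al. (2020). Under that condition, Gaash et al. (2025) analyze clipped SGD and Rudomanov et al. (2026) study oracle complexity. Tyurin (2025) obtains acceleration by setting increasing step-sizes from an a priori bound on the loss. Our upper bounds borrow this device. In a related non-smooth model, Kovalev (2026) proves exponential lower bounds for constant-step SGD and AdaGrad, and avoids them with clipped adaptive updates.

The closest work is Lobanov (2026). It reaches the rate in the last row of our table with weights that adapt to the observed gradients. Its lower bounds, which cover adaptive methods, are $\Omega(\sqrt{H_1R^2}/\log^{3/2}(H_1R^2))$ when $\Delta\le4\varepsilon$ and $\Omega((H_1R^2)^{3/5})$ in terms of the radius alone. They do not constrain the schedule. For predetermined methods, our bound is tight in all five parameters and reaches $\Omega((H_1R^2)^{3/4})$ at the top of its range.

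**Predetermined methods.** Our method class is the fixed-step class of Drori and Teboulle (2014); see also Arjevani and Shamir (2016). Under uniform smoothness, oscillating schedules accelerate GD (Altschuler and Parrilo, 2025), and hard instances tailored to the schedule limit this gain (Ma and Chen, 2026; Jeong and Hong, 2026). Our lower bounds use two known tools: smoothed maxima of affine functions (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015) and convex interpolation (Taylor et al., 2017).

## 3 Curvature Profiles and Predetermined Methods

Alimisis et al. (2025) suggest replacing the affine bound by a general function of the loss. We treat all such functions that grow at most linearly.

**Definition 1.** A *profile* is a non-decreasing function $\mathcal L:[0,\infty)\to(0,\infty)$ such that $\mathcal L(t)/t$ is non-increasing. A $C^2$ function $f$ with minimum $f^*$ is *$\mathcal L$-smooth* if $\|\nabla^2f(w)\|\le\mathcal L(f(w)-f^*)$ for all $w$.

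The main examples are $\mathcal L(t)=H_0+H_1t^\rho$ with $0<\rho\le1$.

**Definition 2.** A *predetermined method* with horizon $T$ is an array of real numbers $(h_{kj})_{0\le j<k\le T}$. Its iterates and its *cumulative learning rates* are
$$w_k=w_0-\sum_{j<k}h_{kj}\nabla f(w_j),\qquad \tau_k=\sum_{j<k}h_{kj}.$$

This covers GD, the heavy-ball method, Nesterov's method, iterate averaging, scheduled restarts, and grid searches over any of them. For GD, $h_{kj}=\eta_j$ and $\tau_k=\eta_0+\dots+\eta_{k-1}$.

A GD schedule is *unimodal* if it is nonnegative, non-decreasing up to some index, and non-increasing afterwards. It has *linear warm-up* if, in addition, $\eta_k=(k+1)\eta_0$ up to that index.

## 4 Theoretical Analysis

All proofs are in the appendix.

### 4.1 Notation and Assumptions

An *instance* is a convex $\mathcal L$-smooth function $f$, in any dimension, together with a point $w_0$ such that $f(w_0)-f^*\le\Delta$ and $\|w_0-w^*\|\le R$ for some minimizer $w^*$. A method *succeeds* if $\min_{k\le T}f(w_k)-f^*\le\varepsilon$ on every instance. It may depend on $\mathcal L,R,\Delta,\varepsilon$. Our upper bounds hold for the last iterate.

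Define
$$\kappa(\delta)=\frac{R^2\mathcal L(\delta)}{\delta},\qquad\kappa_0=\kappa(\Delta),\qquad\Gamma=\frac{\mathcal L(\Delta)}{\mathcal L(0)},\qquad N_p=\int_\varepsilon^\Delta\kappa(\delta)^p\,\frac{d\delta}\delta .$$
Thus $\kappa(\delta)$ is the condition number at loss level $\delta$, and $\Gamma$ is the ratio of initial to final curvature. For the affine profile, $N_1$ and $N_{1/2}$ are the last two rows of the table, up to constants.

We assume $\varepsilon\le\Delta/64$ and $\kappa_0\ge1$. The letters $c,C$ denote positive universal constants. Theorems 1 and 2 each need one of the conditions
$$\text{(A)}\quad\log(4\Gamma)\le\kappa_0^{1/4}/4,\qquad\qquad\text{(B)}\quad\log(4\Gamma)\le\kappa_0^{1/2}/20.$$
Both allow exponentially large $\Gamma$, and (A) implies (B). Some such condition is unavoidable. For the affine profile, every instance has $H_0+H_1(f(w_0)-f^*)\le H_0e^{\sqrt{H_1}R}$, so (B) covers the whole meaningful range apart from its constants.

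### 4.2 Lower Bounds for All Predetermined Methods

**Theorem 1.** *Assume (A). If a predetermined method succeeds, then for every $\theta\in\big[\frac{R^2}{16\Delta},\frac{R^2}{64\varepsilon}\big)$,*
$$\sum_{k:\ \tau_k>\theta}\frac1{\sqrt{\tau_k-\theta}}\ \ge\ \frac1{23}\sqrt{\mathcal L\Big(\frac{R^2}{64\,\theta}\Big)}.\tag{1}$$
*Consequently $T\ge cN_{1/2}$.*

Inequality (1) sees the method only through its cumulative learning rates. Iterates with $\tau_k\le\theta$ contribute nothing, and iterates with $\tau_k\gg\theta$ contribute little. An efficient method must therefore populate all scales from $R^2/\Delta$ to $R^2/\varepsilon$.

In the proof, all gradients have the same inner product with one hidden direction. Progress along that direction is then proportional to $\tau_k$, whatever cancellations the coefficients produce. Each iterate with $\tau_k>\theta$ is blocked by a new affine piece, which moves the minimizer slightly further away. The left side of (1) is the total cost of these moves.

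One consequence is that momentum cannot replace warm-up. With a constant LR and either constant momentum in $[0,1]$ or Nesterov's momentum, $\tau_k$ grows at most quadratically in the following sense.

**Corollary 1.** *Assume (A). If a successful method has $\tau_k\ge\gamma(k/T)^2\max_j\tau_j$ for all $k$, where $\gamma>0$, then*
$$T\log(eT)\ge c\sqrt{\gamma\,\mathcal L(\Delta)R^2/\varepsilon}.$$

Such a method pays for the initial curvature $\mathcal L(\Delta)$ throughout the run.

### 4.3 Lower Bounds for GD

For a GD schedule, put $\delta_k=\min\{\Delta,R^2/\tau_k\}$, with $\delta_k=\Delta$ when $\tau_k=0$.

**Theorem 2.** *Assume (B). If GD with a unimodal schedule succeeds, then for every $k<T$,*
$$\min\Big\{\eta_k,\frac{R^2}{\varepsilon T}\Big\}\le\frac C{\mathcal L(\delta_k)}.\tag{2}$$
*Moreover:*

1. *$T\ge cN_1$.*
2. *If the schedule is non-increasing, then $T\ge c\,\mathcal L(\Delta)R^2/\varepsilon$.*
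3. *If it has linear warm-up, then $T\ge c\,\kappa_0\sqrt{\Delta/\varepsilon}$.*

Success requires an average LR of order at least $R^2/(\varepsilon T)$. Inequality (2) limits how fast the schedule may climb to that value. Some restriction on the shape is needed here, because oscillating schedules beat $N_1$ even for constant $\mathcal L$ (Altschuler and Parrilo, 2025). Theorem 1 covers those schedules.

In Theorems 1 and 2 the hard function depends on the method. The next result shows that tuning to the problem does not remove the need for warm-up. Let $\nu_1,\nu_2\in\mathbb R^2$ be unit vectors with $\langle\nu_1,\nu_2\rangle=-1/2$, and consider the Poisson regression loss
$$f(w)=\sum_{i=1}^2\big(e^{\langle\nu_i,w\rangle}-\langle\nu_i,w\rangle-1\big),\qquad f^*=0.$$

**Theorem 3.** *This function is $(4,2)$-smooth. Let $\Lambda\ge6$ and $w_0=(\Lambda+2)\nu_1+4\nu_2$. GD with any nonnegative non-increasing step-sizes needs at least $c\,e^\Lambda/\Lambda$ iterations to reach $f\le1/3$. GD with a predetermined warm-up needs $O(\Lambda^3)$.*

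### 4.4 Convergence of GD with Predetermined Warm-up

The speed limit $1/\mathcal L(\delta_k)$ in (2) is also sufficient.

**Theorem 4.** *If $0<\eta_k\le1/(4\mathcal L(\delta_k))$ for all $k$, then $f(w_k)-f^*\le\delta_k$ on every instance. The non-decreasing schedule $\eta_k=1/(4\mathcal L(\delta_k))$ succeeds within $CN_1$ iterations. The constant schedule $1/(4\mathcal L(\Delta))$ succeeds within $C\mathcal L(\Delta)R^2/\varepsilon$ iterations.*

For the affine profile, the optimal schedule has $\eta_k\asymp\tau_k/(H_1R^2)$ while $R^2/\Delta\le\tau_k\le H_1R^2/H_0$. When $\Gamma$ is large, the LR thus doubles every $\Theta(H_1R^2)$ steps and levels off after $\Theta(H_1R^2\log\Gamma)$ steps. The feedback rule of Alimisis et al. (2025) has no logarithmic factor, and Theorem 2 shows that no predetermined unimodal schedule can avoid it.

For $\mathcal L(t)=H_0+H_1t^\rho$ with $\rho<1$, the rise is polynomial, of degree $\rho/(1-\rho)$. This singles out the exponent for which the usual linear ramp is the right one.

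**Corollary 2.** *Assume (B), and let $\mathcal L(t)=H_0+H_1t^\rho$ with $1/2\le\rho\le1$. The best schedule with linear warm-up needs $\Theta\big(H_0R^2/\varepsilon+\kappa_0\sqrt{\Delta/\varepsilon}\big)$ iterations. For $\rho=1/2$ this is $\Theta(N_1)$, which is optimal among unimodal schedules.*

### 4.5 Extension to Momentum and the Stochastic Setting

Suppose we observe $\hat g_k=\nabla f(w_k)+\xi_k$, where $\xi_k$ has mean zero given the past and $\|\xi_k\|\le\sigma$. Fix a confidence parameter $\zeta\ge1$. Starting from $A_0=R^2/\Delta$, define in advance
$$a_k=\min\left\{\frac1{16}\sqrt{\frac{A_k}{\mathcal L(2R^2/A_k)}},\ \frac R{8\sigma\sqrt{T\zeta}}\right\},\qquad A_{k+1}=A_k+a_k,\qquad\eta_k=\frac{a_k^2}{A_{k+1}}.$$
From $x_0=z_0=w_0$, run the accelerated stochastic gradient method (Nesterov, 1983; Lan, 2012):
$$w_k=\frac{A_kx_k+a_kz_k}{A_{k+1}},\qquad z_{k+1}=z_k-a_k\hat g_k,\qquad x_{k+1}=w_k-\eta_k\hat g_k.$$

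**Theorem 5.** *If $T\ge C\big(N_{1/2}+\zeta\sigma^2R^2/\varepsilon^2\big)$, then on every instance $f(x_T)-f^*\le\varepsilon$ with probability at least $1-e^{-\zeta}$.*

For $\sigma=0$, the sequence $w_0,\dots,w_{T-1},x_T$ is a predetermined method. Hence, under (A), **the minimax complexity of predetermined methods is $\Theta(N_{1/2})$**. The second term in Theorem 5 is the usual statistical rate.

For the affine profile, $\eta_k$ first grows geometrically and then stays of order $1/H_0$. It decays like $1/k$ once the noise bound on $a_k$ becomes active. A single formula thus produces the warm-up, stable and decay stages.

## 5 Conclusion, Limitations, and Future Work

When curvature falls with the loss, predetermined methods need warm-up to be efficient, and the curvature profile determines its optimal shape and length.

Our results concern convex losses, and the stochastic result assumes bounded noise. Adam and normalized methods rescale their gradients, so Theorems 1 and 2 do not apply to them. We leave open whether Theorem 1 holds under (B) in place of (A). Superlinear profiles and the exact complexity of GD with oscillating schedules are also open.

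# Appendix

## A Useful Lemmas

Definition 1 gives $\kappa(\delta)\le\kappa(\delta/s)\le s\,\kappa(\delta)$ for $s\ge1$. So, for $p\in\{1/2,1\}$, the sum of $\kappa^p$ over the dyadic levels between $\varepsilon$ and $2\Delta$ is $O(N_p)$. Since $\kappa$ is non-increasing and $\varepsilon\le\Delta/64$, we also have
$$\int_\varepsilon^{\Delta/8}\kappa(\delta)^p\,\frac{d\delta}\delta\ge\frac{N_p}2.\tag{3}$$

**Lemma 1.** *Let $f$ be $\mathcal L$-smooth, let $f(x)-f^*\le\delta$ with $\delta>0$, and put $\beta=\sqrt{\delta/\mathcal L(\delta)}$. Then $\|\nabla f(x)\|\le2\beta\mathcal L(\delta)$. If $\|y-x\|\le\beta/2$, then $\|\nabla f(y)\|\le4\beta\mathcal L(\delta)$ and $\|\nabla^2f(y)\|\le4\mathcal L(\delta)$.*

*Proof.* Let $F=\delta+f-f^*$. Then $\|\nabla^2F\|\le\mathcal L(F)\le F/\beta^2$. The restriction $\varphi$ of $F$ to any line traversed at speed $\beta$ satisfies $\varphi''\le\varphi$, so $(\varphi'+\varphi)e^{-t}$ is non-increasing. If this quantity were negative at $t=0$, then $\varphi'\to-\infty$, contradicting $\varphi>0$.

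Hence $\|\nabla F\|\le F/\beta$ everywhere, and $F(y)\le F(x)e^{\|y-x\|/\beta}$. The claims follow from $F(x)\le2\delta$ and $F(y)\le4\delta$. ∎

The next lemma reduces our lower bounds to constructions with uniform smoothness. Given an array $(a_{kj})$ and a convex function $\phi$ with $1$-Lipschitz gradient, let
$$x_k=-\sum_{j<k}a_{kj}p_j,\qquad p_k=\nabla\phi(x_k),\qquad\ell_k(x)=\phi(x_k)+\langle p_k,x-x_k\rangle.$$
For a point $z$, call $(\phi,z)$ an *$r$-trap* for the array if, for all $k\le T$,
$$\text{(T1)}\quad\phi(x_k)-\tfrac12\|p_k\|^2\ge1,\qquad\qquad\text{(T2)}\quad\ell_k(z)\le-r\|p_k\|-\tfrac12\|p_k\|^2.$$
Condition (T1) keeps the loss high along the trajectory. Condition (T2) leaves room for a flat minimum at $z$. The function $\phi$ need not be bounded below.

**Lemma 2.** *Let $\delta>\varepsilon$ and $M=\mathcal L(\delta)/2$. Suppose that $(Mh_{kj})$ has an $r$-trap $(\phi,z)$ with*
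$$r\ge\log(4\Gamma),\qquad(\phi(0)+1)\delta\le\Delta,\qquad(\|z\|+1)^2\le MR^2/\delta.$$
*Then the method $(h_{kj})$ does not succeed.*

*Proof.* Let $m=\mathcal L(\delta)/\mathcal L(0)\in[1,\Gamma]$. Define the convex functions
$$G_k(x)=1+m\ell_k(x)+\tfrac m2\|x-x_k\|^2,\qquad G_*(x)=\min_{x'}\big\{\cosh\|x'-z\|+m\|x-x'\|^2\big\}.$$
Let $F$ be their largest common convex minorant:
$$F(x)=\inf\Big\{\sum_i\lambda_iG_i(x^i):\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_ix^i=x\Big\},\qquad i\in\{0,\dots,T,*\}.$$

*Minimizer.* We have $G_*(z)=1$ and $G_*(x)\ge1+\|x-z\|^2/3$. By (T1), each paraboloid $G_k$ is at least $1+m$. So all the $G_i$ dominate $1+\omega\|x-z\|^2$ for some $\omega>0$. Thus $z$ is the unique minimizer of $F$, and $F(z)=1$.

*Curvature.* Each $G=G_i$ satisfies
$$G(x+y)+G(x-y)-2G(x)\le\min\big\{2(\cosh\|y\|-1)G(x),\ 2m\|y\|^2\big\}.\tag{4}$$
For $G_k$, the left side equals $m\|y\|^2$ and $G_k\ge m$. For $G_*$, keeping $x'$ fixed gives the second bound. Moving $x'$ together with $x$ gives the first, because
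$$\cosh\|a+y\|+\cosh\|a-y\|\le2\cosh\|a\|\cosh\|y\|.$$
This inequality holds since $t\mapsto\cosh\sqrt t$ is convex, so that the left side is largest when $a$ and $y$ are parallel. Shifting all the points $x^i$ by $\pm y$ shows that $F$ inherits (4). In particular, $F$ has a Lipschitz gradient.

*Interpolation.* Since $\ell_k\le\phi\le\ell_j+\frac12\|\cdot-x_j\|^2$, we have $1+m\ell_k\le G_j$ for all $j\le T$. For $t\ge r$ we have $\cosh t\ge2m$, so $\cosh t\ge1+m(t-r)_+^2$ for $t\ge0$. Together with (T2), this gives
$$\frac{G_*(x)-1}m\ge\tfrac12(\|x-z\|-r)_+^2\ge\|p_k\|(\|x-z\|-r)-\tfrac12\|p_k\|^2\ge\ell_k(x).$$
Therefore $1+m\ell_k\le F\le G_k$. It follows that $F(x_k)=1+m\phi(x_k)$ and $\nabla F(x_k)=mp_k$.

*Smoothing and scaling.* Convolve $F$ with a smooth probability density supported in the ball of radius $s$. Divide the result by its minimum, which is at least $1$. We obtain a smooth convex $F_s$ that has minimum $1$ and satisfies (4). Hence $\|\nabla^2F_s\|\le\min\{F_s,2m\}$.

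Put $\beta=\sqrt{\delta/M}$, $f(w)=(\delta/m)F_s(w/\beta)$ and $w_0=0$. With $t=f(w)-f^*$,
$$\|\nabla^2f(w)\|\le\min\Big\{\frac{\mathcal L(0)}2+\frac{t\,\mathcal L(\delta)}{2\delta},\ \mathcal L(\delta)\Big\}\le\mathcal L(t).$$
The last step uses the first term when $t\le\delta$ and the second when $t\ge\delta$.

As $s\to0$, $F_s$ and $\nabla F_s$ converge locally uniformly to $F$ and $\nabla F$. The minimizers of $f$ therefore tend to $\beta z$. By induction on $k$, the iterates $w_k$ tend to $\beta x_k$, so $f(w_k)-f^*\to\delta\phi(x_k)\ge\delta>\varepsilon$. For small $s$, the pair $(f,0)$ is an instance on which the method fails. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 4

Suppose $f(w_k)-f^*\le\delta_k$, which holds for $k=0$. By Lemma 1 with $\delta=\delta_k$, the step has length at most $\beta/2$, and the Hessian norm along it is at most $1/\eta_k$. Hence $f(w_{k+1})\le f(w_k)-\frac{\eta_k}2\|\nabla f(w_k)\|^2$. With convexity, this gives
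$$\|w_{k+1}-w^*\|^2\le\|w_k-w^*\|^2-2\eta_k(f(w_{k+1})-f^*).$$
Summing, and using that the loss has not increased, we get $f(w_{k+1})-f^*\le\min\{\Delta,R^2/(2\tau_{k+1})\}\le\delta_{k+1}$. This completes the induction.

The method therefore succeeds once $\tau_T\ge R^2/\varepsilon$, which proves the claim for the constant schedule. With $\eta_k=1/(4\mathcal L(\delta_k))$, the sum $\tau_k$ reaches $R^2/\Delta$ within $4\kappa_0+1$ steps. For $\delta\le\Delta$, it passes from $R^2/\delta$ to $2R^2/\delta$ within $4\kappa(\delta)+1$ steps. Summing over dyadic levels gives $O(N_1)$. ∎

### B.2 Proof of Corollary 2

The lower bound follows from parts 1 and 3 of Theorem 2. For the upper bound, take
$$\eta_0=\frac1{256\,\kappa_0\mathcal L(\Delta)},\qquad\eta_k=\eta_0\min\Big\{k+1,\Big\lfloor\frac1{8H_0\eta_0}\Big\rfloor\Big\}.$$
The condition of Theorem 4 holds for $k=0$. For $k\ge1$ we have $\tau_k\ge k\eta_k/2$, so $\eta_k^2\le2k\eta_0\eta_k\le4\eta_0\tau_k$. Since $\rho\ge1/2$,
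$$\mathcal L(\delta_k)\le H_0+\mathcal L(\Delta)\sqrt{\delta_k/\Delta}\le H_0+\sqrt{\kappa_0\mathcal L(\Delta)/\tau_k}.$$
Thus $\eta_k\mathcal L(\delta_k)\le\frac18+\frac18$, and Theorem 4 applies.

Finally, $\tau_T\ge c\min\{T/H_0,\eta_0T^2\}$, which exceeds $R^2/\varepsilon$ after the stated number of steps. For $\rho=1/2$, both terms of that number are at most $\kappa(\varepsilon)=O(N_1)$. ∎

### B.3 Proof of Theorem 5

Let $\bar a=R/(8\sigma\sqrt{T\zeta})$ and $\Phi_k=A_k(f(x_k)-f^*)+\frac12\|z_k-w^*\|^2$, so that $\Phi_0\le\frac32R^2$. The martingale
$$Y_k=-\sum_{j<k}a_j\langle\xi_j,z_j-w^*\rangle\,\mathbf 1\{\|z_j-w^*\|\le2R\}$$
has increments bounded by $R^2/(4\sqrt{T\zeta})$. By the maximal Azuma–Hoeffding inequality, $\max_{k\le T}Y_k\le0.4R^2$ with probability at least $1-e^{-\zeta}$. On this event we prove $\Phi_k\le2R^2$ by induction.

Assume the bound up to index $k$. Then $z_0,\dots,z_k$ lie within $2R$ of $w^*$. So does $x_k$, because $x_{j+1}=(A_jx_j+a_jz_{j+1})/A_{j+1}$. Also $f(x_k)-f^*\le\delta:=2R^2/A_k$.

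With $\beta=\sqrt{\delta/\mathcal L(\delta)}$, the definition of $a_k$ gives $a_k/A_k\le\beta/(16R)$ and $\eta_k\le1/(256\mathcal L(\delta))$. By Lemma 1,
$$\|w_k-x_k\|\le\beta/4,\qquad\eta_k\|\nabla f(w_k)\|\le\beta/64,\qquad\eta_k\|\xi_k\|\le\beta/128.$$
So the segment $[w_k,x_{k+1}]$ stays within $\beta/2$ of $x_k$, where the Hessian norm is at most $4\mathcal L(\delta)\le1/(4\eta_k)$.

Write $g=\nabla f(w_k)$. Smoothness on this segment, convexity, and the update of $z_k$ give, in turn,
$$\begin{aligned}
A_{k+1}f(x_{k+1})&\le A_{k+1}f(w_k)-a_k^2\langle g,\hat g_k\rangle+\tfrac18a_k^2\|\hat g_k\|^2,\\
A_{k+1}f(w_k)&\le A_kf(x_k)+a_kf^*+a_k\langle g,z_k-w^*\rangle,\\
\tfrac12\|z_{k+1}-w^*\|^2&=\tfrac12\|z_k-w^*\|^2-a_k\langle\hat g_k,z_k-w^*\rangle+\tfrac12a_k^2\|\hat g_k\|^2.
\end{aligned}$$
Add these and use $\langle\xi_k,\hat g_k\rangle-\frac38\|\hat g_k\|^2\le\|\xi_k\|^2$ to get
$$\Phi_{k+1}\le\Phi_k-a_k\langle\xi_k,z_k-w^*\rangle+a_k^2\sigma^2.$$
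Summing yields $\Phi_{k+1}\le(\frac32+0.4+\frac1{64})R^2\le2R^2$. This completes the induction and shows that $f(x_T)-f^*\le2R^2/A_T$.

Now suppose $A_T<2R^2/\varepsilon$. A step with $a_k<\bar a$ multiplies $A_k$ by $1+1/\big(16\sqrt{2\kappa(2R^2/A_k)}\big)$. Summing over dyadic levels, there are $O(N_{1/2})$ such steps. The number of steps with $a_k=\bar a$ is at most
$$\frac{2R^2}{\varepsilon\bar a}\le\frac T2+\frac{128\,\zeta\sigma^2R^2}{\varepsilon^2}.$$
For $C$ large enough, these two counts contradict the assumption on $T$. ∎

## C Lower Bounds

### C.1 A Trap for Arbitrary Coefficients

**Lemma 3.** *Let $(a_{kj})$ be any real array, let $t_k=\sum_{j<k}a_{kj}$, and let $n\ge1$ be real. If*
$$\sum_{k:\ t_k>n^2}(t_k-n^2)^{-1/2}\le\frac1{16},$$
*then the array has a $\sqrt n$-trap with $\phi(0)\le3$ and $\|z\|\le7n$.*

*Proof.* Put $u_k=t_k/n^2-1$. Call $k$ *high* if $u_k>0$ and *low* otherwise. The index $0$ is low. Set $\alpha_0=1$, set $\alpha_k=(t_k-n^2)^{-1/4}$ for high $k$, and set $\alpha_k=0$ for the remaining $k$. With an orthonormal basis $e_0,\dots,e_T$, let
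$$v_k=\sum_{j\le k}\alpha_je_j,\qquad Z_k=\|v_k\|^2.$$
The sequence $Z_k$ is non-decreasing and lies in $[1,17/16]$.

*Step 1: lines.* For $0\le k\le T+1$, define the convex function
$$\Psi_k(u)=1+(\sqrt{u_+}-1)_+^2+16u_+\sum_{i\ge k,\ i\text{ high}}\alpha_i^2 .$$
These functions are non-increasing in $k$, equal $1$ for $u\le0$, and have slopes in $[0,2]$.

For high $k$, let $y_k$ be the tangent line of $\Psi_k$ at $u_k$. For low $k$, let $y_k(u)=1-u/Z_k$. In both cases let $c_k$ be the slope of $y_k$. For high $k$, a direct computation gives
$$y_k(0)=1-(\sqrt{u_k}-1)_+\le2-\sqrt{u_k}.\tag{5}$$

*Step 2: vectors.* Define
$$g_k=\frac{v_k}{nZ_k}\quad(k\text{ low}),\qquad g_k=\frac1n\Big(-c_kv_{k-1}+\frac{1+c_kZ_{k-1}}{\alpha_k}e_k\Big)\quad(k\text{ high}).$$
Then $g_k\in\operatorname{span}(e_0,\dots,e_k)$, and
$$\langle g_k,v_i\rangle=\frac1n\quad(i\ge k),\qquad\langle g_i,g_k\rangle=-\frac{c_i}{n^2}\quad(i>k).\tag{6}$$
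The second identity follows from the first, since the projection of $g_i$ onto $\operatorname{span}(e_0,\dots,e_{i-1})$ is $-c_iv_{i-1}/n$ in both cases.

Let $\mu_k=\|g_k\|^2+c_k/n^2$. For low $k$, $\mu_k=0$. For high $k$,
$$\|g_k\|^2\le\mu_k=\frac{(1+c_kZ_{k-1})(1+c_kZ_k)}{n^2\alpha_k^2}\le\frac{16\sqrt{u_k}}n=16\alpha_k^2u_k.\tag{7}$$

We claim that for every $k$,
$$y_k(u_k)-\mu_k\ge1,\qquad y_k(u_k)-\mu_k\ge y_i(u_k)\quad\text{for all }i>k.\tag{8}$$

- If $k$ is low, the left side is $1+|u_k|/Z_k$. A low $i$ gives $1+|u_k|/Z_i$, which is no larger. A high $i$ gives at most $\Psi_i(u_k)=1$.
- If $k$ is high, (7) shows that the left side is at least $\Psi_{k+1}(u_k)\ge1$. A low $i$ gives less than $1$. A high $i$ gives at most $\Psi_i(u_k)\le\Psi_{k+1}(u_k)$.

*Step 3: the function and its trajectory.* Let $b_i=y_i(-1-n^{-2})$ and
$$\psi_k(x)=\max_{i\le k}\{b_i+\langle g_i,x\rangle\},\qquad\phi(x)=\min_{x'}\big\{\psi_T(x')+\tfrac12\|x-x'\|^2\big\}.$$
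As a Moreau envelope, $\phi$ is convex with $1$-Lipschitz gradient. We show by induction that $p_k\in\operatorname{conv}(g_0,\dots,g_k)$.

Assume this for all earlier indices. Then $-x_k$ is a linear combination of $g_0,\dots,g_{k-1}$ whose coefficients sum to $t_k$. Let $\hat x$ minimize $\psi_k+\frac12\|\cdot-x_k\|^2$. By optimality,
$$x_k-\hat x=\sum_{i\le k}\lambda_ig_i$$
for a probability vector $\lambda$ supported on the pieces of $\psi_k$ that are active at $\hat x$. So $-\hat x$ is a combination of $g_0,\dots,g_k$ with coefficient sum $t_k+1$, and the coefficient of $g_k$ is $\lambda_k$. By (6),
$$b_i+\langle g_i,\hat x\rangle=y_i(u_k)\quad(i>k),\qquad b_k+\langle g_k,\hat x\rangle=y_k(u_k)-\lambda_k\mu_k.$$
Now (8) gives $\psi_T(\hat x)=\psi_k(\hat x)\ge1$. Since $\psi_T\ge\psi_k$, the point $\hat x$ also minimizes $\psi_T+\frac12\|\cdot-x_k\|^2$. Hence $p_k=\sum_i\lambda_ig_i$, which completes the induction. Also $\phi(x_k)-\frac12\|p_k\|^2=\psi_T(\hat x)\ge1$, which is (T1).

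*Step 4: room for the minimum.* Let $z=-6nv_T$. Then $\|z\|\le7n$, and $\langle g_i,z\rangle=-6$ for all $i$ by (6). With $\hat x$ and $\lambda$ as in Step 3,
$$\ell_k(z)=\psi_T(\hat x)+\langle p_k,z-\hat x\rangle-\tfrac12\|p_k\|^2=\sum_i\lambda_i(b_i-6)-\tfrac12\|p_k\|^2.$$
For low $i$, we have $b_i\le3$ and $\sqrt n\|g_i\|\le1$. For high $i$, we have $b_i\le y_i(0)$, so (5) and (7) give
$$b_i+\sqrt n\|g_i\|\le2-u_i^{1/2}+4u_i^{1/4}\le6.$$
Thus $\sum_i\lambda_i(b_i-6)\le-\sqrt n\sum_i\lambda_i\|g_i\|\le-\sqrt n\|p_k\|$, which proves (T2). Finally, $\phi(0)\le\max_ib_i\le3$. ∎

### C.2 Proofs of Theorem 1 and Corollary 1

Fix $\theta$ in the stated range. Put $\delta=R^2/(64\theta)\in(\varepsilon,\Delta/4]$, $M=\mathcal L(\delta)/2$ and $n^2=M\theta=\kappa(\delta)/128$. By (A),
$$\sqrt n\ge\kappa_0^{1/4}/4\ge\log(4\Gamma)>1.$$
If (1) fails, then $t_k=M\tau_k$ satisfies
$$\sum_{t_k>n^2}(t_k-n^2)^{-1/2}<\frac{\sqrt2}{23}<\frac1{16}.$$
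Lemma 3 gives a trap with $(\|z\|+1)^2\le64n^2=MR^2/\delta$ and $(\phi(0)+1)\delta\le\Delta$. By Lemma 2, the method does not succeed. This proves (1).

Multiply (1) by $\theta^{-1/2}$ and integrate over its range. Since $\int_0^\tau(\theta(\tau-\theta))^{-1/2}d\theta=\pi$ for every $\tau>0$, and $\tau_0=0$, we get
$$\pi T\ge\frac1{184}\int_\varepsilon^{\Delta/4}\sqrt{\kappa(\delta)}\,\frac{d\delta}\delta.$$
Theorem 1 now follows from (3).

For the corollary, the sum in (1) is never empty, so $\max_j\tau_j\ge R^2/(64\varepsilon)$. Average (1) over $\theta\in[\theta_0,2\theta_0]$, where $\theta_0=R^2/(16\Delta)$. The average of the $k$-th term is at most $\sqrt{2/\tau_k}$ if $\tau_k\ge4\theta_0$, and at most $2/\sqrt{\theta_0}\le4/\sqrt{\tau_k}$ otherwise. Therefore
$$c\sqrt{\mathcal L(\Delta)}\le\sum_{k=1}^T\tau_k^{-1/2}\le\frac{T\log(eT)}{\sqrt{\gamma\max_j\tau_j}}.\qquad∎$$

### C.3 A Trap for Consecutive Large Steps

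**Lemma 4.** *Let $n\ge1$. Split a sequence of nonnegative GD steps into three consecutive, possibly empty, blocks with sums $P,B,Q$. Suppose that every step of the middle block is at least $2^{10}$, that $P\le n^2$, and that $Q\le2^{-9}B$. Then the sequence has an $n$-trap with $\phi(0)=5$ and $\|z\|\le12n$.*

*Proof.* The iterates will slide down a slope and meet two walls just as the large steps begin. Take unit vectors $\nu_1,\nu_2,v\in\mathbb R^3$ with $\langle\nu_1,\nu_2\rangle=-1/2$ and $v\perp\nu_1,\nu_2$. Put $e=\nu_1+\nu_2+v$, so that $\|e\|^2=2$ and $\langle e,\nu_i\rangle=1/2$.

Let $g=1/n$. Let $a'$ be the first middle step, or $0$ if there is none. Define the affine functions
$$E=5-g\langle e,x\rangle,\qquad s_1=\langle\nu_1,x\rangle-\frac{gP}2,\qquad s_2=\langle\nu_2,x\rangle-\frac{g(P+a')}2.$$
Let $S=(s_1)_+^2+(s_2)_+^2$ and $\phi=E+\frac\mu2S$. Here $\mu=256/B$ if the middle block has exactly one step, and $\mu=1/4$ otherwise.

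In all cases $\mu\le1/4$, so $\phi$ is convex with $1$-Lipschitz gradient, and $\phi(0)=5$. Its gradient $p=-ge+\mu\sum_i(s_i)_+\nu_i$ satisfies
$$\tfrac12\|p\|^2\le2+\mu^2S,\qquad n\|p\|\le2+n\mu\sum_i(s_i)_+.$$

Let $z=11nv-2n(\nu_1+\nu_2)$. Then $\|z\|\le12n$, $E(z)=-4$ and $s_i(z)\le-n$. The tangent plane of $\phi$ at any point has value at most $-4-n\mu\sum_i(s_i)_+-\frac\mu2S$ at $z$. This proves (T2).

For (T1), it suffices to show that $E+\frac\mu4S\ge3$ along the trajectory. A step of size $a$ acts by
$$s_i\mapsto s_i+a\Big(\frac g2-\mu(s_i)_++\frac\mu2(s_{3-i})_+\Big),\qquad E\mapsto E-2ag^2+\frac{ag\mu}2\sum_i(s_i)_+.$$
Throughout the first block, $s_1,s_2\le0$ and $E\ge5-2g^2P\ge3$. If the middle block is empty, then $Q=0$ and we are done. Otherwise the step $a'$ leads to $(s_1,s_2)=(ga'/2,0)$.

*One middle step.* Here $\mu Q\le1/2$. Each later step $a$ leaves $s_1$ at least $(1-a\mu)$ times its previous value. Hence $s_1\ge(1-\mu Q)gB/2\ge gB/4$ from then on, and
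$$\tfrac\mu4S\ge4g^2B\ge2g^2(B+Q).$$
This covers the entire decrease of $E$ after the first block.

*At least two middle steps.* Right after the step $a'$, we have $\frac\mu4S=(ga')^2/64\ge2g^2a'$, which covers the decrease of $E$. We claim that after each middle step,
$$\{s_1,s_2\}=\{o,-q\}\quad\text{with}\quad o\ge ga'/2,\quad0\le q\le4o.$$
This holds after $a'$. A further step $a\ge2^{10}$ produces the pair $\{o',-q'\}$ with
$$o'=\frac{ao}8+\frac{ag}2-q\ge\frac{ao}{16},\qquad q'=\frac{ao}4-\frac{ag}2-o\in[0,4o'],$$
which proves the claim. That step increases $E$ by
$$ag\Big(\frac o8-2g\Big)\ge\frac{g^2aa'}{32}\ge4g^2(a+a').$$
So $E\ge3$ after each middle step from the second on, and $E\ge3+2g^2B$ at the end of the block. The last block lowers $E$ by at most $2g^2Q\le2g^2B$. ∎

### C.4 Proof of Theorem 2

For $\delta\in(\varepsilon,\Delta/6]$, put $M=\mathcal L(\delta)/2$ and $n^2=MR^2/(169\delta)=\kappa(\delta)/338$. By (B), $n\ge\log(4\Gamma)>1$. A trap from Lemma 4 would satisfy the hypotheses of Lemma 2. Since the schedule succeeds, Lemma 4 cannot apply to any splitting of the steps $M\eta_k$.

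Putting all steps in the first block and letting $\delta\downarrow\varepsilon$ gives
$$\tau_T\ge\frac{R^2}{169\,\varepsilon}.\tag{9}$$

Next let $\lambda(\delta)=2^{11}/\mathcal L(\delta)$. By unimodality, the steps $\eta_k\ge\lambda(\delta)$ are consecutive. Take them as the middle block; if there are none, put all steps in the first block. Let $P,B,Q$ now denote the block sums of the $\eta_k$.

Either $MP>n^2$ or $Q>2^{-9}B$. In the second case, $P+Q\ge\tau_T/513$. With $c_0=1/(169\cdot513)$, we conclude that
$$P>\frac{R^2}{169\,\delta}\qquad\text{or}\qquad P+Q\ge\frac{c_0R^2}\varepsilon.\tag{10}$$
In both cases,
$$\sum_{k:\ \eta_k<\lambda(\delta)}\eta_k\ge\frac{c_0R^2}\delta.\tag{11}$$

*Inequality (2).* Let $\delta=\delta_k/169$, so that $\lambda(\delta)\le C/\mathcal L(\delta_k)$. We may assume $\eta_k\ge\lambda(\delta)$. If $\delta>\varepsilon$, then $k$ lies in the middle block and $P\le\tau_k\le R^2/(169\delta)$. So (10) gives $T\lambda(\delta)\ge c_0R^2/\varepsilon$. If $\delta\le\varepsilon$, then (11) at level $2\varepsilon$ gives $T\lambda(\delta)\ge T\lambda(2\varepsilon)\ge c_0R^2/(2\varepsilon)$. In both cases (2) follows.

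*Part 1.* Sort the positive steps in increasing order and lay them end to end along $(0,\tau_T]$. Let $\eta(s)$ be the step that covers $s$. By (11), $\eta(c_0R^2/\delta)<\lambda(\delta)$. Hence
$$T\ge\int_0^{\tau_T}\frac{ds}{\eta(s)}\ge2^{-11}c_0\int_\varepsilon^{\Delta/6}\kappa(\delta)\,\frac{d\delta}\delta,$$
and (3) applies.

*Part 2.* Here $\eta_0\ge\tau_T/T$. Combine (9) with (2) at $k=0$.

*Part 3.* Let $C_1$ be the constant in (2), and let $\eta^\circ=2C_1/\mathcal L(\Delta)$. Suppose first that $R^2/(\varepsilon T)<\eta^\circ$, or that all steps are below $\eta^\circ$. Then, using (9) in the second case, $T\ge c\,\mathcal L(\Delta)R^2/\varepsilon=c\,\kappa_0\Delta/\varepsilon$, which suffices.

Otherwise let $k$ be the first index with $\eta_k\ge\eta^\circ$. Since $1/\mathcal L(\delta_k)\le\max\{1/\mathcal L(\Delta),\tau_k/\kappa_0\}$, inequality (2) forces
$$\eta^\circ\le C_1\tau_k/\kappa_0\le C_1k\eta^\circ/\kappa_0.$$
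Thus $k\ge\kappa_0/C_1$. Also $k\eta_0=\eta_{k-1}<\eta^\circ$, so $\eta_0\le C/(\kappa_0\mathcal L(\Delta))$. Finally, $T^2\eta_0\ge\tau_T$, and (9) gives $T^2\ge c\,\kappa_0^2\Delta/\varepsilon$. ∎

### C.5 Proof of Theorem 3

Write $w=x_1\nu_1+x_2\nu_2$ and $s_i=\langle\nu_i,w\rangle=x_i-x_{3-i}/2$. Since $e^s\ge2s$,
$$\|\nabla^2f\|\le e^{s_1}+e^{s_2}\le4+2f.$$
Initially $(s_1,s_2)=(\Lambda,3-\Lambda/2)$. Theorem 4 with $R=\Lambda+6$, $\Delta=e^\Lambda$ and $\varepsilon=1/3$ gives the upper bound.

For the lower bound, a GD step maps $x_i$ to $x_i-\eta(e^{s_i}-1)$, so it raises $x_i$ by at most $\eta$. Let $\eta^\circ=32\Lambda e^{-\Lambda}$. Suppose, for a contradiction, that $f(w_T)\le1/3$ and $T\eta^\circ\le e^{-7}$. At time $T$ we then have $|s_i|\le1$, and hence $|x_i|\le2$.

Let $k$ be the first index with $\eta_k\le\eta^\circ$, or $k=T$ if there is none. The steps from $k$ on sum to at most $e^{-7}$. Therefore $x_1,x_2\ge-3$ at all times from $k$ to $T$.

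If $k=0$, then $x_2\le5$ and $s_2\le6.5$ throughout. So $x_2$ falls by at most $e^{6.5-7}<1$ from its initial value $4$, contradicting $x_2\le2$ at time $T$.

Let $k\ge1$. We claim that up to time $k$, the pair $\{s_1,s_2\}$ has the form $\{o,-q\}$ with $o\ge\Lambda$ and $0\le q\le4o$. This holds initially. For a step $\eta>\eta^\circ$, put
$$J=\eta(e^o-1)\ge16\Lambda e^{o-\Lambda}\ge16o,\qquad j=\eta(1-e^{-q})\in[0,J/2].$$
The new pair is $\{o',-q'\}$, where
$$o'=J/2+j-q\ge J/4+j,\qquad q'=J+j/2-o\in[0,4o'].$$
This proves the claim. It also gives $o'-q'\le o-J/4\le-3\Lambda$. At time $k$ we therefore have $x_1+x_2=2(s_1+s_2)\le-6\Lambda$, contradicting $x_1,x_2\ge-3$.

Hence $T>e^{\Lambda-7}/(32\Lambda)$. ∎
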